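\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\di}{\mathsf{d}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\OptPlans}{\mathsf{OptPlans}}
\newcommand{\Adm}{\mathsf{Adm}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The sharp rate of non-branching for existence and uniqueness of Optimal Transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
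\maketitle

\begin{abstract}
We determine how fast geodesics must separate for the Monge problem to be uniquely solvable whenever the first marginal is absolutely continuous with respect to a doubling measure. Li, Magnabosco and Schultz proved that a linear rate is enough. We show that a rate $\omega(t)$ is enough if and only if $\omega(t)|\log t|^\beta/t$ is unbounded as $t\to0$ for every $\beta>0$. Sufficiency follows from a theorem for general costs, under a weakened form of their local metric twist condition. We also construct a non-branching geodesic distance on $\R^3$, bi-Lipschitz equivalent to the Euclidean one, and two absolutely continuous measures with no optimal map between them.
\end{abstract}

\section{Introduction}

Let $(\X,\di)$ be a complete separable metric space, let $c:\X\times\X\to[0,\infty]$ be lower semicontinuous and let $\mu,\nu\in\Prob(\X)$. Monge's problem asks for a minimiser of
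\begin{equation}\label{eq:M}
\inf\Big\{\int c(x,T(x))\de\mu(x)\ :\ T:\X\to\X\text{ Borel},\ T_\#\mu=\nu\Big\}.\tag{M}
\end{equation}
Kantorovich's relaxation replaces maps by the set $\Adm(\mu,\nu)$ of measures on $\X\times\X$ with marginals $\mu$ and $\nu$:
\begin{equation}\label{eq:K}
\min\Big\{\int c\de\pi\ :\ \pi\in\Adm(\mu,\nu)\Big\}.\tag{K}
\end{equation}
We write $\OptPlans(\mu,\nu)$ for the set of minimisers of \eqref{eq:K} with finite cost. We say that $\mu$ has the \emph{Monge property} if, for every $\nu$ with $\OptPlans(\mu,\nu)\ne\emptyset$, there is exactly one optimal plan and it is induced by a map, that is, it has the form $(\id,T)_\#\mu$. Then $T$ is the unique solution of \eqref{eq:M}.

On Euclidean spaces and Riemannian manifolds, absolutely continuous measures have the Monge property for $c=\di^2$ \cite{Bre,McC}. The same holds for sufficiently regular costs satisfying the twist condition, namely the injectivity of $y\mapsto\nabla_xc(x,y)$, see \cite{Vil,CD}. In nonsmooth spaces, most results combine non-branching of geodesics with a curvature bound \cite{Ber,RS,Gig,CM}, or with a bound on how much the reference measure contracts along geodesics \cite{CH,Kel}. Ambrosio and Rajala \cite{AR} treat doubling measures on strongly non-branching spaces with non-branching tangents, assuming an entropy bound along the transport.

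Li, Magnabosco and Schultz \cite{LMS} obtained two theorems in which doubling is all that is asked of the reference measure. The first concerns costs on proper spaces which satisfy a \emph{local metric twist condition} \textbf{[LMTC]}. The second, proved separately, concerns the cost $\di^2$ on \emph{locally-uniformly non-branching} spaces, where geodesics separate at a linear rate. It is natural to ask whether a slower rate, or even plain non-branching, would do. In this paper we strengthen both theorems and find exactly which rates are sufficient.

A Borel measure $\m$ is \emph{locally doubling} if every $x\in\X$ has a neighbourhood $U$ such that, for some $R,C>0$ and $Q\ge1$,
\begin{equation}\label{eq:doubling}
0<\m(B_s(p))\le C\,(s/r)^Q\,\m(B_r(p))<\infty\qquad\text{for all }p\in U,\ 0<r\le s\le R.
\end{equation}
We denote by $Q_\m(x)$ the infimum of the possible exponents $Q$. In Section \ref{sec:twist} we define the \emph{weak metric twist condition} \textbf{[WMTC]} at a point $x$. Like \textbf{[LMTC]}, it asks that many points near $x$ can profitably exchange their target with that of $x$. However, these points may now have density zero at $x$, and no uniformity in $x$ is required.

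\begin{theorem}\label{thm:twist}
Let $\m$ be a locally doubling measure on $\X$ and let $\mu\ll\m$ be a probability measure. If $c$ satisfies \textbf{[WMTC]} at $\mu$-almost every point, then $\mu$ has the Monge property.
\end{theorem}

This contains \cite[Theorem 1.1]{LMS}, and $\X$ need not be proper. In Section \ref{sec:dini} we apply it to geodesic spaces and to the costs
\begin{equation}\label{eq:cost}
c=h\circ\di,\qquad h:[0,\infty)\to[0,\infty)\text{ increasing, strictly convex, and $C^2$ on $(0,\infty)$},
\end{equation}
which include $\di^p$ for $1<p<\infty$. All geodesics are minimising, nonconstant and of unit speed. We call a triple $(x,y,z)$ \emph{isosceles} if $y\ne z$ and $\di(x,y)=\di(x,z)$. The \emph{excess} of a geodesic $\gamma$ with respect to a nonempty set $V$ is
\[
e_{\gamma,V}(t):=\inf_{z'\in V}\big(t+\di(\gamma_t,z')-\di(\gamma_0,z')\big).
\]
It is the detour one makes by following $\gamma$ for a time $t$ before heading to $V$. It is nondecreasing in $t$, and $0\le e_{\gamma,V}(t)\le2t$.

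\begin{theorem}\label{thm:dini}
Let $\X$ be geodesic and let $c$ be as in \eqref{eq:cost}. A measure $\mu\in\Prob(\X)$ has the Monge property in each of the following cases.
\begin{itemize}
\item[(a)] $\mu\ll\m$ for a locally doubling measure $\m$, and for $\mu$-almost every $x$ and every isosceles triple $(x,y,z)$ there are a geodesic $\gamma$ from $x$ to $y$, a neighbourhood $V$ of $z$ and $q>Q_\m(x)-1$ such that
\begin{equation}\label{eq:dini}
\int_0^{\di(x,y)}\Big(\frac{e_{\gamma,V}(t)}{t}\Big)^q\,\frac{\mathrm dt}{t}=\infty.
\end{equation}
\item[(b)] $\mu$ is scattered (Definition \ref{def:scattered}), and for $\mu$-almost every $x$ and every isosceles triple $(x,y,z)$ there are a geodesic $\gamma$ from $x$ to $y$ and a neighbourhood $V$ of $z$ such that
\begin{equation}\label{eq:linear}
\liminf_{t\to0}e_{\gamma,V}(t)/t>0.
\end{equation}
\end{itemize}
\end{theorem}

The hypothesis of \cite[Theorem 1.2 and Corollary 3.10]{LMS} corresponds to a locally uniform version of \eqref{eq:linear}, see Proposition \ref{prop:LUNB} and Remark \ref{rmk:compare} for the precise comparison. Part (b) stays in this linear regime, and removes the doubling assumption and the uniformity in $x$ and $y$. The main point is part (a), which allows the excess to be $o(t)$.

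In Section \ref{sec:sharp} we show that this gain is the best possible. Given $\omega:(0,1]\to(0,\infty)$, we call a space \emph{$\omega$-non-branching} if the excess of every geodesic is, locally uniformly, at least a multiple of $\omega(t)$ (Definition \ref{def:omega}). We set
\[
\omega_\beta(t):=t\,\big(\log(\mathrm e/t)\big)^{-\beta}.
\]

\begin{theorem}\label{thm:sharp}
Fix $h$ as in \eqref{eq:cost}. For an arbitrary function $\omega:(0,1]\to(0,\infty)$ the following are equivalent.
\begin{itemize}
\item[(i)] In every $\omega$-non-branching space with a locally doubling measure $\m$, every probability measure $\mu\ll\m$ has the Monge property for $c=h\circ\di$.
\item[(ii)] $\limsup_{t\to0}\omega(t)/\omega_\beta(t)=\infty$ for every $\beta>0$.
\end{itemize}
Moreover, let $\beta\in(0,1]$. In an $\omega_\beta$-non-branching space the conclusion of (i) holds whenever $Q_\m<1+1/\beta$, and it can fail with $Q_\m\le400/\beta$.
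\end{theorem}

For instance, the rate $t/\log\log(1/t)$ is always sufficient, while $t/|\log t|^{0.01}$ is not. The last assertion shows that the exponent $Q_\m-1$ in Theorem \ref{thm:dini} has the right order of growth. The doubling measures in these counterexamples are singular. If we allow a rate of power type, the reference measure can be the Lebesgue measure.

\begin{theorem}\label{thm:lebesgue}
For every $\theta>1$ there are $n\ge3$, a $t^\theta$-non-branching geodesic distance $\di$ on $\R^n$ which is bi-Lipschitz equivalent to the Euclidean one, and compact sets $K,K'\subset\R^n$ of positive Lebesgue measure with the following property. If $\mu$ and $\nu$ are the normalised Lebesgue measures on $K$ and $K'$, then \eqref{eq:M} has no minimiser, for any cost \eqref{eq:cost} and for $c=\di$. When $\theta=\log_29$ one can take $n=3$.
\end{theorem}

Thus non-branching does not give optimal maps even in an Ahlfors regular space with a Poincar\'e inequality, and even when both marginals have bounded densities. We are not aware of an earlier example of this kind. We do not determine the critical rate within the class of Ahlfors regular measures: there, Theorems \ref{thm:dini} and \ref{thm:lebesgue} leave a gap between logarithms and powers.

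Our positive results follow the method of playing cyclical monotonicity against density points, used in \cite{CDJ,CD,LMS}. With a sublinear excess this method meets two obstacles. The region that monotonicity forbids may have density zero, and its width may be smaller than the error caused by the variation of the targets, which have no known modulus of continuity. Lemma \ref{lem:marcinkiewicz} deals with both. It is a version, for the graph of a map, of the classical estimate for the Marcinkiewicz integral of a closed set \cite[Chapter I, \S2.3]{Ste}. The related principle that sets with non-summable holes are null for doubling measures is due to Wu \cite{Wu}, see also \cite{CS}.

The only consequence of optimality that we need is the following case of $c$-cyclical monotonicity \cite[Theorem 6.1.4]{AGS}.

\begin{prop}\label{prop:monotone}
Every $\pi\in\OptPlans(\mu,\nu)$ is concentrated on a Borel set $\Gamma$ such that
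\[
c(x,y)+c(x',z')\le c(x',y)+c(x,z')\qquad\text{for all }(x,y),(x',z')\in\Gamma.
\]
\end{prop}

\section{Proof of Theorem \ref{thm:twist}}\label{sec:twist}

We begin with the weak metric twist condition. Throughout, $r_k:=2^{-k}$, and series in $k$ start from a sufficiently large index. For $x,y,z\in\X$ and $\varepsilon>0$ let
\[
F_\varepsilon(x\mid y,z):=\big\{x'\in\X:\ c(x',y)+c(x,z')<c(x,y)+c(x',z')\ \text{ for all }z'\in B_\varepsilon(z)\big\}.
\]
These sets grow as $\varepsilon$ decreases, and never contain $x$. We measure how deep a point $p$ lies in them, at scale $r$, by
\[
\tau_r(p):=\sup\big\{\varepsilon>0:\ B_{\varepsilon r}(p)\subset F_\varepsilon(x\mid y,z)\big\},\qquad\sup\emptyset:=0.
\]
The function $\tau_r$ is $1/r$-Lipschitz and vanishes at $x$.

\begin{definition}\label{def:WMTC}
Let $\m$ be locally doubling. The ordered pair $(y,z)$ is \emph{twisted at $x$} if at least one of the following holds, where $\m^*$ denotes outer measure:
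\begin{align}
\limsup_{r\to0}\frac{\m^*\big(F_\varepsilon(x\mid y,z)\cap B_r(x)\big)}{\m(B_r(x))}&>0&&\text{for some }\varepsilon>0,\tag{T1}\label{eq:T1}\\
\sum_k\frac1{\m(B_{r_k}(x))}\int_{B_{r_k}(x)}\tau_{r_k}^\lambda\de\m&=\infty&&\text{for some }\lambda>0.\tag{T2}\label{eq:T2}
\end{align}
The cost $c$ satisfies \textbf{[WMTC]} at $x$ if, whenever $y\ne z$, at least one of the pairs $(y,z)$ and $(z,y)$ is twisted at $x$.
\end{definition}

\begin{remark}
Condition \textbf{[LMTC]} of \cite[Definition 2.1]{LMS} requires, for all $x$ and all $y\neq z$, that for some $\varepsilon>0$ and every $\bar x$ near $x$ a certain subset of $F_\varepsilon(\bar x\mid y,z)$ have positive lower density at $\bar x$. It therefore implies \eqref{eq:T1} at every point and for both orderings.
\end{remark}

We need two lemmas. The first is a standard selection argument, see \cite{CH} and \cite[Theorem 2.1]{Kel}, and involves no reference measure.

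\begin{lemma}\label{lem:split}
Suppose that $\mu$ does not have the Monge property. Then there are a compact set $K$ with $\mu(K)>0$ and continuous maps $T_1,T_2:K\to\X$, different at every point, such that for $\{i,j\}=\{1,2\}$, $x,x'\in K$ and $\varepsilon>0$,
\begin{equation}\label{eq:avoid}
\di(T_j(x'),T_j(x))<\varepsilon\quad\Longrightarrow\quad x'\notin F_\varepsilon\big(x\mid T_i(x),T_j(x)\big).
\end{equation}
In particular, $F_\varepsilon(x\mid T_i(x),T_j(x))\cap K\cap B_r(x)=\emptyset$ for all sufficiently small $r$.
\end{lemma}

\begin{proof}
The average of two different optimal plans induced by maps is optimal and is not induced by a map. Hence, for some $\nu$, there is $\pi\in\OptPlans(\mu,\nu)$ which is not induced by a map. By inner regularity, we may assume that the set $\Gamma$ of Proposition \ref{prop:monotone} is an increasing union of compact sets $\Gamma_n$. Consider the compact sets
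\[
M_n:=\{(x,y,z):\ (x,y),(x,z)\in\Gamma_n,\ \di(y,z)\ge1/n\}.
\]
If their projections on the first factor were all $\mu$-null, then $\mu$-almost every fibre of $\Gamma$ would be a single point, and $\pi$ would be induced by a map. So the projection of some $M_n$ has positive measure. On it we choose a Borel map $x\mapsto(x,T_1(x),T_2(x))\in M_n$, and Lusin's theorem provides $K$. Finally, \eqref{eq:avoid} is Proposition \ref{prop:monotone} for the pairs $(x,T_i(x))$ and $(x',T_j(x'))$. The last assertion follows from the continuity of $T_j$.
\end{proof}

The second lemma says that, on average over scales, points close to $x$ are well approximated by points of $K$ at which a given map is close to its value at $x$. No modulus of continuity of the map is involved.

\begin{lemma}\label{lem:marcinkiewicz}
Let $\m$ be locally doubling, let $K\subset\X$ be compact and let $T:K\to\X$ be continuous. For $x\in K$, $p\in\X$ and $r>0$ set
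\[
a_r(x,p):=\min_{x'\in K}\max\Big\{\frac{\di(p,x')}{r},\ \di(T(x'),T(x))\Big\}.
\]
Then, for $\m$-almost every $x\in K$,
\[
S_\lambda(x):=\sum_k\frac1{\m(B_{r_k}(x))}\int_{B_{r_k}(x)}a_{r_k}(x,p)^\lambda\de\m(p)<\infty\qquad\text{for every }\lambda>0.
\]
\end{lemma}

\begin{proof}
By compactness there are an open set $U$ of finite measure and constants $C_0,k_0$ such that $B_{r_{k_0}}(x)\subset U$ for all $x\in K$, and $\m(B_{5r}(p))\le C_0\m(B_r(p))<\infty$ for all $p\in U$ and $r\le r_{k_0}$. We only consider $k\ge k_0$. For a Borel set $A\subset K$ and $p\in U$ let
\[
M_A(p):=\sup_k\frac{\m(A\cap B_{r_k}(p))}{\m(B_{r_k}(p))}\le1.
\]
The $5r$-covering lemma gives $\m(\{M_A>s\})\le C_0\m(A)/s$. Given $J\ge1$, we use this bound for $s\in(1/J,1)$ and the bound $\m(U)$ for $s\le1/J$. Integrating in $s$, we get
\begin{equation}\label{eq:maximal}
\int_UM_A\de\m\le\frac{\m(U)}J+C_0\,\m(A)\log J.
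\end{equation}

Fix an integer $j\ge1$. By \eqref{eq:doubling}, small balls centred on the compact set $T(K)$ have measure at least a fixed power of their radius, and they lie in a fixed set of finite measure. Hence $T(K)$ can be partitioned into $J\le2^{C_1j}$ nonempty Borel sets of diameter at most $2^{-j}$, with $C_1$ independent of $j$. Let $A_1,\dots,A_J$ be their preimages under $T$.

Suppose that $x\in A_i$, $p\in B_{r_k}(x)$ and $a_{r_k}(x,p)>2^{-j}$. Every $x'\in A_i$ satisfies $\di(T(x'),T(x))\le2^{-j}$, and therefore $\di(p,x')>2^{-j}r_k$. Thus
\[
2^{-j}r_k\le\dist(p,A_i)<r_k.
\]
For given $p$ and $i$, this holds for at most $j$ values of $k$. Moreover, $\m(B_{r_k}(p))\le C_0\m(B_{r_k}(x))$. Integrating first in $x$ and then using \eqref{eq:maximal}, we obtain
\begin{align*}
\int_K\sum_k\frac{\m(\{p\in B_{r_k}(x):a_{r_k}(x,p)>2^{-j}\})}{\m(B_{r_k}(x))}\de\m(x)
&\le C_0\,j\sum_{i=1}^J\int_UM_{A_i}\de\m\\
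&\le C_0\,j\,\big(\m(U)+C_0\m(K)\log J\big)\le C_2\,j^2.
\end{align*}

The choice $x'=x$ shows that $a_r(x,p)<1$ for $p\in B_r(x)$, and every $a\in[0,1]$ satisfies $a^\lambda\le\sum_{j\ge1}2^{-(j-1)\lambda}\mathbf 1_{\{a>2^{-j}\}}$. Hence
\[
\int_KS_\lambda\de\m\le C_2\sum_{j\ge1}2^{-(j-1)\lambda}j^2<\infty.
\]
Since $S_\lambda$ is nonincreasing in $\lambda$, it is enough to apply this with $\lambda=1,1/2,1/3,\dots$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twist}]
Assume that $\mu$ does not have the Monge property, and take $K,T_1,T_2$ from Lemma \ref{lem:split}. The Lebesgue density theorem holds for $\m$ \cite[Section 3.4]{HKST}, and $\mu\ll\m$. So we can choose an $\m$-density point $x\in K$ of $K$ at which \textbf{[WMTC]} holds, and at which the conclusion of Lemma \ref{lem:marcinkiewicz} holds for both $T_1$ and $T_2$. After relabelling the maps, the pair $(y,z):=(T_1(x),T_2(x))$ is twisted at $x$.

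By Lemma \ref{lem:split}, each set $F_\varepsilon(x\mid y,z)$ is disjoint from $K$ near $x$. Since $x$ is a density point, \eqref{eq:T1} fails.

Now define $a_r$ using $T=T_2$. If $\varepsilon>a_r(x,p)$, there is $x'\in K\cap B_{\varepsilon r}(p)$ with $\di(T_2(x'),z)<\varepsilon$. By \eqref{eq:avoid}, the ball $B_{\varepsilon r}(p)$ is then not contained in $F_\varepsilon(x\mid y,z)$. Hence $\tau_r(p)\le a_r(x,p)$ for all $p$ and $r$, and \eqref{eq:T2} fails as well. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:dini}}\label{sec:dini}

In this section $\X$ is geodesic and $c$ is as in \eqref{eq:cost}. We first define scattered measures and compare our hypotheses with those of \cite{LMS}.

\begin{definition}\label{def:scattered}
A measure $\mu\in\Prob(\X)$ is \emph{scattered} if, for every compact set $K$ and $\mu$-almost every $x\in K$, every geodesic $\gamma$ starting at $x$ satisfies $\liminf_{t\to0}\dist(\gamma_t,K)/t=0$.
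\end{definition}

\begin{remark}\label{rmk:scattered}
In \cite{LMS}, $\mu$ is called densely scattered if it is doubling on its support and, for $\mu$-almost every $x$, every cone $\bigcup_t\overline B_{\varepsilon t}(\gamma_t)$ with $\gamma_0=x$ has positive lower $\mu$-density at $x$. Atoms are tacitly excluded there, since a Dirac mass does not have the Monge property. An atomless densely scattered measure is scattered. Indeed, at a density point $x$ of $K$, a cone of positive lower density contains points of $K\setminus\{x\}$ arbitrarily close to $x$. For $\varepsilon<1$, this gives $\dist(\gamma_t,K)\le\varepsilon t$ for arbitrarily small $t>0$. Scattered measures need not be doubling: on $\R^n$, every measure vanishing on $(n-1)$-rectifiable sets is scattered \cite[Lemma 2.2]{RS}.
\end{remark}

In our notation, $\X$ is locally-uniformly non-branching \cite[Definition 3.5]{LMS} if every isosceles triple $(x,y,z)$ admits $r,\rho>0$ such that, for all $x'\in B_r(x)$, $y'\in B_r(y)$ and $z'\in B_r(z)$, some geodesic $\gamma$ from $x'$ to $y'$ satisfies
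\begin{equation}\label{eq:LUNB}
\liminf_{t\to0}e_{\gamma,\{z'\}}(t)/t\ge\rho.
\end{equation}
Here the geodesic and the speed of convergence may depend on $z'$, which is not allowed in \eqref{eq:linear}. The next proposition removes this dependence. It is needed only for the comparison with \cite{LMS}.

\begin{prop}\label{prop:LUNB}
Let $\X$ be locally-uniformly non-branching. Assume that $\X$ is non-branching, or that it carries a locally doubling measure. Then every isosceles triple admits $\gamma$ and $V$ satisfying \eqref{eq:linear}, and hence \eqref{eq:dini} for all $q>0$.
\end{prop}

\begin{proof}
Take $r<\di(x,y)$ and $\rho\le1$ as above, and set $V:=B_r(z)$. The functions $g_{z'}:=\di(\cdot,z')-\di(\cdot,y)$ are $2$-Lipschitz. Along a geodesic $\gamma$ ending at $y$ they are nondecreasing, and $e_{\gamma,\{z'\}}(t)=g_{z'}(\gamma_t)-g_{z'}(\gamma_0)$.

\textbf{Case 1}: $\X$ is non-branching. Let $\gamma$ be any geodesic from $x$ to $y$. For $0<t<r$, the only geodesic from $\gamma_t$ to $y$ is the restriction of $\gamma$. By \eqref{eq:LUNB}, for every $z'\in V$ the Lipschitz function $g_{z'}\circ\gamma$ has derivative at least $\rho$ almost everywhere on $(0,r)$. Thus $e_{\gamma,V}(t)\ge\rho t$ for $t<r$.

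\textbf{Case 2}: $\X$ carries a locally doubling measure. Then $\X$ is locally compact, hence proper by the Hopf--Rinow theorem. After decreasing $r$, \eqref{eq:doubling} gives $C$ and $Q$ such that, for $0<\delta\le R\le r$, every subset of $B_r(x)$ of diameter at most $2R$ contains a $\delta$-net with at most $C(R/\delta)^Q$ points. Let
\[
I_s(p):=\{p':\ \di(p,p')=s=\di(p,y)-\di(p',y)\},
\]
and note that $I_{s'}(p')\subset I_{s+s'}(p)$ when $p'\in I_s(p)$.

Given $p\in B_{r/2}(x)$, $s<r/2$ and $z'\in V$, there is $p'\in I_s(p)$ with
\begin{equation}\label{eq:step}
g_{z'}(p')-g_{z'}(p)\ge\rho s/2.
\end{equation}
Indeed, the set of $s'\in[0,s]$ for which the corresponding statement holds contains $0$ and is closed by properness. By \eqref{eq:LUNB}, its maximum cannot be smaller than $s$.

We use a random walk to find a point that works for all $z'$ at once. Let $p_0\in B_{r/4}(x)$, let $N$ be a positive integer, and let $0<s<r/(4N)$ and $\delta:=\rho s/20$. For each $p\in B_{r/2}(x)$ fix a $\delta$-net of $I_s(p)$ with at most $M$ points, where $M\geq2$ depends only on $C,Q,\rho$. For $0\le i<N$, choose $p_{i+1}$ uniformly at random in the net of $I_s(p_i)$. For a fixed $z'\in V$, the sequence $g_{z'}(p_i)$ is nondecreasing. By \eqref{eq:step}, each step increases it by at least $10\delta-2\delta$ with conditional probability at least $1/M$. Therefore
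\begin{equation}\label{eq:walk}
\mathbb P\big(g_{z'}(p_N)-g_{z'}(p_0)<8\delta\big)\le(1-1/M)^N.
\end{equation}
Let $W$ be the set of $w\in I_{Ns}(p_0)$ such that $g_{z_w}(w)-g_{z_w}(p_0)<6\delta$ for some $z_w\in V$. It contains a $\delta$-net with at most $C(20N/\rho)^Q$ points. If $p_N\in W$, the event in \eqref{eq:walk} occurs with $z'=z_w$ for some $w$ in this net. So
\[
\mathbb P(p_N\in W)\le C(20N/\rho)^Q(1-1/M)^N.
\]
We fix $N$, independently of $s$ and $p_0$, so that this is less than $1$, and we set $\rho':=3\rho/(10N)$. We have shown that for all $p_0\in B_{r/4}(x)$ and $0<u<r/4$ there is $p\in I_u(p_0)$ with
\[
g_{z'}(p)-g_{z'}(p_0)\ge\rho'u\qquad\text{for all }z'\in V.
\]
Iterating from $x$ with step $u$ and joining the resulting points, we get a geodesic $\gamma^u$ from $x$ to $y$ with $e_{\gamma^u,V}(t)\ge\rho'(t-u)$ for $t<r/4$. By the Arzel\`a--Ascoli theorem these geodesics have a limit point $\gamma$ as $u\to0$, and $e_{\gamma,V}(t)\ge\rho't$ for $t<r/4$.
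\end{proof}

\begin{remark}\label{rmk:compare}
The proofs in \cite[Section 3]{LMS} take place in geodesic spaces. In that setting, Proposition \ref{prop:LUNB} shows that Theorem \ref{thm:dini}(a) contains \cite[Corollary 3.10]{LMS}. Together with Remark \ref{rmk:scattered}, it also shows that Theorem \ref{thm:dini}(b) contains \cite[Theorem 1.2]{LMS} when $\X$ is non-branching or carries a locally doubling measure. For the remaining spaces, we recover that theorem when \eqref{eq:LUNB} is understood as it is used in its proof, that is, with a geodesic and an error term independent of $z'$. With this reading, \eqref{eq:linear} is immediate.
\end{remark}

We now show that the sets $F_\varepsilon$ contain a horn around $\gamma$ whose width is comparable to the excess. The computation is a quantitative form of the one in \cite[Theorem 3.8]{LMS}.

\begin{lemma}\label{lem:horn}
Let $y\ne z$ and $\ell:=\di(x,y)\ge\di(x,z)$. Let $\gamma$ be a geodesic from $x$ to $y$, let $V$ be a neighbourhood of $z$, and set
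\[
E(t):=\begin{cases}e_{\gamma,V}(t)&\text{if }\di(x,z)=\ell,\\ t&\text{if }\di(x,z)<\ell.\end{cases}
\]
There is $\kappa\in(0,1/4)$ such that, for all $\varepsilon>0$ and $t\in(0,\ell]$,
\[
\varepsilon+t\le\kappa E(t)/t\quad\Longrightarrow\quad B_{\varepsilon t}(\gamma_t)\subset F_\varepsilon(x\mid y,z).
\]
\end{lemma}

\begin{proof}
The assumption gives $\varepsilon+t\le2\kappa$. Taking $\kappa$ small, we may suppose that $\varepsilon<1/2$, $t<\ell/2$ and $B_\varepsilon(z)\subset V$. If the inclusion fails, there are $x'\in B_{\varepsilon t}(\gamma_t)$ and $z'\in B_\varepsilon(z)$ with
\[
c(x,y)-c(x',y)\le c(x,z')-c(x',z').
\]
Since $\di(x',y)\le\ell-(1-\varepsilon)t$, the left-hand side is at least $(1-\varepsilon)t\,h'(\ell-t)>0$. Hence $\Delta:=\di(x,z')-\di(x',z')$ is positive, and by convexity the right-hand side is at most $h'(\di(x,z)+\varepsilon)\Delta$. By the definition of the excess,
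\[
\Delta\le\di(x,z')-\di(\gamma_t,z')+\varepsilon t\le(1+\varepsilon)t-e_{\gamma,V}(t).
\]
Combining these estimates and dividing by $t$, we find
\begin{equation}\label{eq:ratio}
(1-\varepsilon)\frac{h'(\ell-t)}{h'(\di(x,z)+\varepsilon)}\le1+\varepsilon-\frac{e_{\gamma,V}(t)}t.
\end{equation}

\textbf{Case 1}: $\di(x,z)=\ell$. As $h'$ is positive and Lipschitz on $[\ell/2,\ell+1]$, \eqref{eq:ratio} gives
\[
E(t)/t\le C(\varepsilon+t)\le C\kappa E(t)/t,
\]
with $C$ depending only on $h$ and $\ell$. Since $E(t)>0$, this is impossible for $\kappa<1/C$.

\textbf{Case 2}: $\di(x,z)<\ell$. Fix $\di(x,z)<\ell_1<\ell_2<\ell$. For small $\kappa$, the left-hand side of \eqref{eq:ratio} is at least $(1-2\kappa)h'(\ell_2)/h'(\ell_1)$, and the right-hand side is at most $1+2\kappa$. Since $h'(\ell_2)>h'(\ell_1)$, this is again impossible for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dini}]
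(a) By Theorem \ref{thm:twist}, it suffices to check \textbf{[WMTC]} at each point $x$ where the hypothesis holds. Let $y\ne z$, labelled so that $\di(x,y)\ge\di(x,z)$. If the distances are equal, take $\gamma,V,q$ from the hypothesis. Otherwise take any geodesic $\gamma$ from $x$ to $y$, $V:=\X$ and $q:=Q_\m(x)$. In both cases the function $E$ of Lemma \ref{lem:horn} is nondecreasing and $\int_0(E(t)/t)^q\de t/t=\infty$. It follows that $\sum_k(E(r_k)/r_k)^q=\infty$. Since $\sum_kr_k^q<\infty$, the numbers
\[
\varepsilon_k:=\max\big\{\kappa E(r_k/4)/r_k-r_k,\ 0\big\}\in[0,1)
\]
satisfy $\sum_k\varepsilon_k^q=\infty$. Choose $Q<q+1$ for which \eqref{eq:doubling} holds near $x$, and let $\lambda:=q+1-Q$.

Let $k$ be large with $\varepsilon:=\varepsilon_k>0$, and write $r:=r_k$. For $t\in[r/4,r/2]$ we have
\[
\varepsilon+t\le\kappa E(r/4)/r\le\kappa E(t)/t.
\]
By Lemma \ref{lem:horn}, $B_{\varepsilon r/4}(\gamma_t)\subset F_\varepsilon(x\mid y,z)\subset F_{\varepsilon/8}(x\mid y,z)$. Thus $\tau_r\ge\varepsilon/8$ on the ball $B_{\varepsilon r/8}(\gamma_t)$. Taking $t=(1+i\varepsilon)r/4$ for the integers $0\le i\le1/\varepsilon$, we get at least $1/\varepsilon$ such balls, pairwise disjoint and contained in $B_r(x)$. Since $B_r(x)\subset B_{2r}(\gamma_t)$, each has measure at least $C^{-1}(\varepsilon/16)^Q\m(B_r(x))$. Hence
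\[
\frac1{\m(B_r(x))}\int_{B_r(x)}\tau_r^\lambda\de\m\ \ge\ \frac1{C\varepsilon}\Big(\frac\varepsilon{16}\Big)^Q\Big(\frac\varepsilon8\Big)^\lambda=\frac{\varepsilon_k^q}{C\,16^Q\,8^\lambda}.
\]
Summing over $k$ gives \eqref{eq:T2}.

(b) Suppose that $\mu$ does not have the Monge property, and take $K,T_1,T_2$ from Lemma \ref{lem:split}. Choose $x\in K$ at which both the hypothesis and the condition of Definition \ref{def:scattered} hold. Write $\{T_1(x),T_2(x)\}=\{y,z\}$ with $\di(x,y)\ge\di(x,z)$. Take $\gamma$ and $V$ from \eqref{eq:linear} if the distances are equal, and arbitrarily otherwise. Then there is $\varepsilon>0$ with $\varepsilon+t\le\kappa E(t)/t$ for all small $t$. By Lemmas \ref{lem:horn} and \ref{lem:split}, $B_{\varepsilon t}(\gamma_t)\cap K=\emptyset$ for all small $t$. This contradicts the choice of $x$.
\end{proof}

\section{Proof of Theorems \ref{thm:sharp} and \ref{thm:lebesgue}}\label{sec:sharp}

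We now define rates of non-branching and construct the counterexamples.

\begin{definition}\label{def:omega}
Let $\omega:(0,1]\to(0,\infty)$. A complete separable geodesic space is \emph{$\omega$-non-branching} if every isosceles triple $(x,y,z)$ admits $\rho>0$ and $0<r<\min\{1,\di(x,y)/3\}$ such that
\[
e_{\gamma,B_r(z)}(t)\ge\rho\,\omega(t)\qquad\text{for all }t\in(0,r)
\]
and every geodesic $\gamma$ from a point of $B_r(x)$ to a point of $B_r(y)$.
\end{definition}

Such a space is non-branching: if geodesics from $x$ to $y$ and to $z$ shared an initial segment, the excess would vanish on it. By the argument in Case 1 of Proposition \ref{prop:LUNB}, the rate $\omega(t)=t$ describes exactly the geodesic spaces which are both non-branching and locally-uniformly non-branching.

Our examples are distances whose geodesics are straight lines in a suitable chart. They are obtained by adding to a norm the increments of monotone functions of the coordinates, in the spirit of Busemann's construction for Hilbert's fourth problem \cite{Bus}. As in the counterexamples of Ambrosio and Pratelli \cite{AP} for the cost $|x-y|$, the first marginal will meet each leaf of the transport in a single point. The following arithmetic data produce this property.

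\begin{definition}\label{def:digits}
A \emph{digit system} consists of integers $n\ge3$ and $2\le D<b$, a linear map $\Theta:\R^n\to\R^{n-2}$ and two distinct vectors $w_1,w_2\in\ker\Theta$, such that:
\begin{itemize}
\item $w_1$ and $w_2$ have nonnegative integer entries, the same Euclidean norm $|\cdot|$ and the same $\ell^1$ norm $|\cdot|_1$;
\item $1\le|\Theta a|_\infty\le b-2$ for every $a\in\Z^n\setminus\{0\}$ with $|a|_\infty\le D-1$.
\end{itemize}
Its Cantor set is $\mathcal C:=\{\sum_{i\ge1}a_ib^{-i}:a_i\in\{0,\dots,D-1\}\}\subset[0,1)$.
\end{definition}

We use two digit systems.
\begin{itemize}
\item[(S1)] $n=3$, $D=2$, $b=9$, $\Theta\xi=4\xi_1-2\xi_2+\xi_3$, $w_1=(1,2,0)$ and $w_2=(0,1,2)$.
\item[(S2)] For $k\ge1$: $\R^n=\R^{k+1}\times\R^{k+1}$, $D=2^k$, $b=2^{k+2}$,
\[
\Theta(\xi,\xi')=(\xi_{i+1}-2\xi_i,\ \xi'_{i+1}-2\xi'_i)_{1\le i\le k},
\]
and $w_1=(v,0)$, $w_2=(0,v)$, where $v=(1,2,\dots,2^k)$. Here every nonzero integer vector in $\ker\Theta$ has an entry of modulus at least $D$, and $|\Theta a|_\infty\le3|a|_\infty$.
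\end{itemize}
For any digit system, the constant $L:=2\sqrt n\,bD$ satisfies
\begin{equation}\label{eq:theta}
2|\xi-\xi'|\le L|\Theta(\xi-\xi')|_\infty\qquad\text{for all }\xi,\xi'\in\mathcal C^n.
\end{equation}
Indeed, if $\xi\ne\xi'$, write $\xi-\xi'=\sum_{i\ge j}a^{(i)}b^{-i}$ with integer vectors $a^{(i)}$ such that $|a^{(i)}|_\infty\le D-1$ and $a^{(j)}\ne0$. Then
\[
|\Theta(\xi-\xi')|_\infty\ge b^{-j}\Big(1-\frac{b-2}{b-1}\Big)=\frac{b^{-j}}{b-1},\qquad|\xi-\xi'|\le\sqrt n\,bD\,\frac{b^{-j}}{b-1}.
\]
Below, $\gtrsim$ denotes an inequality up to a positive factor that does not depend on the points or scales involved.

\begin{prop}\label{prop:example}
Fix a digit system and a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(t/2)\gtrsim\omega(t)$. Let $H:\R\to\R$ be a Lipschitz function such that
\begin{equation}\label{eq:H}
H(s+1)=H(s)+1,\qquad H(s+t)-H(s)\gtrsim\omega(t)\qquad\text{for all }s\in\R,\ t\in(0,1].
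\end{equation}
Set $\Phi(x):=(H(x_1),\dots,H(x_n))$ and
\[
\di(x,y):=|x-y|_1+|\Phi(x)-\Phi(y)|+L\,\big|\Theta(\Phi(x)-\Phi(y))\big|_\infty.
\]
\begin{itemize}
\item[(a)] $\di$ is a geodesic distance on $\R^n$. It is bi-Lipschitz equivalent to the Euclidean distance and $\omega$-non-branching.
\item[(b)] Let $A\subset[0,1)$ be compact with $H(A)\subset\mathcal C$. Let $\mu$ be a probability measure on $K:=A^n$, and let $\nu$ be the average of its translates by $w_1$ and $w_2$. For every convex, strictly increasing $h:[0,\infty)\to[0,\infty)$, the cost $h\circ\di$ has exactly one optimal plan from $\mu$ to $\nu$, and this plan is not induced by a map.
\end{itemize}
\end{prop}

\begin{proof}
(a) The map $\Phi$ is a Lipschitz homeomorphism of $\R^n$, which gives the bi-Lipschitz equivalence. Each of the three terms of $\di$ satisfies the triangle inequality. If $\Phi(p)$ lies on the segment $[\Phi(x),\Phi(y)]$, then each $p_i$ lies between $x_i$ and $y_i$, so all three terms are additive and $\di(x,p)+\di(p,y)=\di(x,y)$. Conversely, this equality forces equality for the middle term, and hence $\Phi(p)\in[\Phi(x),\Phi(y)]$. So $\di$ is geodesic, and its geodesics are exactly the preimages of segments under $\Phi$.

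Write $u(x,y)$ for the Euclidean unit vector in the direction of $\Phi(y)-\Phi(x)$. If $(x,y,z)$ is isosceles, then $u(x,y)\ne u(x,z)$, since otherwise one of $y,z$ would be an interior point of the geodesic from $x$ to the other. By continuity, there are $r,\rho>0$ with
\[
\langle u(x',y'),u(x',z')\rangle\le1-\rho\qquad\text{for all }x'\in B_r(x),\ y'\in B_r(y),\ z'\in B_r(z).
\]
Let $\gamma$ be the geodesic from $x'$ to $y'$, and set $\xi:=\Phi(\gamma_t)-\Phi(x')$ and $\zeta:=\Phi(z')-\Phi(x')$. The first and third terms of $\di$ contribute nonnegatively to the excess, so
\[
t+\di(\gamma_t,z')-\di(x',z')\ge|\xi|+|\zeta-\xi|-|\zeta|\ge|\xi|-\langle\xi,u(x',z')\rangle\ge\rho|\xi|.
\]
By the bi-Lipschitz equivalence, some coordinate of $\gamma_t-x'$ has modulus $\gtrsim t$. Hence $|\xi|\gtrsim\omega(t)$, by \eqref{eq:H} and the assumptions on $\omega$.

(b) The sets $K+w_1$ and $K+w_2$ are disjoint. On their union $K'$ define $P(x'+w_j):=x'$, so that $P_\#\nu=\mu$. The number $\Lambda:=|w_j|_1+|w_j|$ does not depend on $j$. Let $x,x'\in K$ and $\xi:=\Phi(x')-\Phi(x)$. We have $\Phi(x'+w_j)=\Phi(x')+w_j$ and $\Theta w_j=0$, and $w_j$ has nonnegative entries. Hence, by \eqref{eq:theta},
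\[
\di(x,x'+w_j)=|x'-x+w_j|_1+|\xi+w_j|+L|\Theta\xi|_\infty\ge\Lambda+\sum_{i=1}^n(x_i'-x_i)+|\xi|,
\]
with equality when $x'=x$. Integrate this against any $\pi\in\Adm(\mu,\nu)$, with $x'=P(y)$. The sum integrates to zero because $P_\#\nu=\mu$. By Jensen's inequality,
\[
\int h\circ\di\de\pi\ \ge\ h\Big(\Lambda+\int|\Phi(P(y))-\Phi(x)|\de\pi(x,y)\Big).
\]
The plan $\pi_0:=(P,\id)_\#\nu$ has cost $h(\Lambda)$, so it is optimal. Every optimal plan must be concentrated on $\{x=P(y)\}$, and therefore equals $\pi_0$. This plan sends half of the mass at $x$ to $x+w_1$ and half to $x+w_2$.
\end{proof}

It remains to choose $H$ so that $A$ has positive measure for a suitable doubling measure. We use the ternary measures that go back to Kahane \cite{Kah}. That such a measure charges a very small set, defined by a condition on the frequency of digits, was exploited in \cite{GKS}.

\begin{lemma}\label{lem:coding}
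Let $\beta\in(0,1]$ and let $\mathcal C$ be the Cantor set of (S1). There are a Lipschitz function $H$ satisfying \eqref{eq:H} with $\omega=\omega_\beta$, a compact set $A\subset(0,1)$ with $H(A)\subset\mathcal C$, and a measure $\sigma$ on $\R$ with $\sigma(A)>0$ which satisfies \eqref{eq:doubling} with $U=\R$, $R=1$ and $Q=400/(3\beta)$.
\end{lemma}

\begin{proof}
\textbf{Step 1}: the measure. For $\delta\in(0,1/3]$, let $\sigma_\delta$ be the $1$-periodic measure whose restriction to $[0,1]$ is the law of a number with independent ternary digits, equal to $0,1,2$ with probabilities $\delta,1-2\delta,\delta$. A triadic interval of length less than $1$ carries at least the fraction $\delta$ of the mass of its parent. Since the digits $0$ and $2$ have the same weight, the masses of two adjacent triadic intervals of equal length have ratio at most $1/\delta$.

Let $0<r\le s\le1$. The ball $B_s(p)$ is covered by a triadic interval of length in $[s,3s)$ containing $p$, together with its two neighbours. The ball $B_r(p)$ contains a descendant of this interval of length in $[r/3,r)$. Hence $\sigma_\delta$ satisfies \eqref{eq:doubling} with exponent $\log_3(1/\delta)$. We take
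\[
\delta:=2^{-21}\,3^{-120/\beta},\qquad\sigma:=\sigma_\delta.
\]
Since $2^{63}<3^{40}$, we have $3\log_3(1/\delta)\le40+360/\beta\le400/\beta$.

\textbf{Step 2}: the set. For $j\ge1$ let
\[
k_j:=\Big\lceil\frac\beta3\log_9(j+1)\Big\rceil,\qquad N_j:=k_1+\dots+k_j,\qquad\ell_j:=9^{-N_j},
\]
and let $\ell_0:=1$. We cut each ternary expansion into consecutive blocks, the $j$-th of length $2k_j$. Thus the first $j$ blocks determine an interval of length $\ell_j$. A word of length $2k$ is \emph{good} if at most $k/10$ of its digits differ from $1$. Let $A$ be the compact set of numbers in $[0,1]$ having an expansion whose blocks are all good.

Summing over the possible sets of positions of the digits different from $1$, we see that the $j$-th block fails to be good with probability at most
\[
2^{2k_j}(2\delta)^{k_j/10}=9^{-6k_j/\beta}\le(j+1)^{-2}.
\]
These bounds add up to less than $1$, so $\sigma(A)>0$.

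To count good words, give weight $8^{-i}$ to a word with $i$ digits different from $1$. The words of length $2k$ have total weight $(5/4)^{2k}$, and each good word has weight at least $8^{-k/10}\ge(4/5)^k$. So there are at most $(5/4)^{3k}<2^k$ good words of length $2k$.

\textbf{Step 3}: the function on $A$. Since $k_j\le k_{j+2}$, we can fix for each $j$ a lexicographically increasing injection from the good words of length $2k_j$ into $\{0,1\}^{k_{j+2}}$. We call it the $j$-th code. The words $0\dots0$ and $2\dots2$ are not good. Hence $A\subset[\ell_1,1-\ell_1]$, and if two good expansions first differ in block $j$, then their values $s,s'$, listed in lexicographic order, satisfy
\begin{equation}\label{eq:sep}
\ell_{j+1}\le s'-s\le\ell_{j-1}.
\end{equation}
In particular, each $s\in A$ has only one good expansion. Define $H(s)\in\mathcal C$ by its digits in base $9$: the first $N_2$ digits are zero, and the digits in positions $N_{j+1}+1,\dots,N_{j+2}$ are the $j$-th code of the $j$-th block of $s$.

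For $s,s'$ as in \eqref{eq:sep}, the digits of $H(s)$ and $H(s')$ first differ at a position $i$ with $N_{j+1}<i\le N_{j+2}$. So $H(s')-H(s)$ lies between $\frac789^{-i}$ and $\frac989^{-i}$, and
\[
\tfrac78\,\ell_{j+2}\le H(s')-H(s)\le\ell_{j+1}.
\]
We have $\ell_{j+2}/\ell_{j-1}\ge9^{-3k_{j+2}}\ge9^{-3}(j+3)^{-\beta}$. Also $s'-s\le9^{1-j}$, which gives $j\le\log(\mathrm e/(s'-s))$. Together with \eqref{eq:sep}, this yields
\begin{equation}\label{eq:onA}
s'-s\ \gtrsim\ H(s')-H(s)\ \gtrsim\ \omega_\beta(s'-s)\qquad\text{for all }s<s'\text{ in }A.
\end{equation}

\textbf{Step 4}: extension. Extend $H$ to $A+\Z$ by the rule $H(s+1)=H(s)+1$, and then affinely on each complementary interval, which we call a gap. For $s<s'$ in different translates of $A$, the difference $H(s')-H(s)$ is comparable to $s'-s$, because $A\subset[\ell_1,1-\ell_1]$ and $\mathcal C\subset[0,1/8]$. So $H$ is increasing and Lipschitz, and \eqref{eq:onA} holds for points of $A+\Z$ at distance at most $1$.

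On a gap of length $T$, necessarily less than $1$, the slope of $H$ is $\gtrsim\omega_\beta(T)/T$. Since $\omega_\beta(t)/t$ is nondecreasing, the lower bound in \eqref{eq:onA} also holds for any two points in the closure of one gap. Finally, an interval of length $t\le1$ splits into at most three intervals, each of which either has both endpoints in $A+\Z$ or lies in the closure of a gap. One of them has length at least $t/3$, and \eqref{eq:H} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\X$ be $\omega$-non-branching and let $(x,y,z)$ be isosceles. Take $r,\rho$ from Definition \ref{def:omega}, set $V:=B_r(z)$, and let $\gamma$ be a geodesic from $x$ to $y$. For a fixed $z'\in V$, the excess is additive over consecutive pieces of $\gamma$. Applying the definition to the geodesics from $\gamma_0,\gamma_t,\gamma_{2t},\dots$ to $y$, we obtain
\[
e_{\gamma,V}(s)\ge\lfloor s/t\rfloor\,\rho\,\omega(t)\ge\frac{\rho\,\omega(t)}{2t}\,s\qquad\text{for }0<t\le s<r.
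\]
Hence, for all $q>0$ and $t<r$,
\[
\int_0^r\Big(\frac{e_{\gamma,V}(s)}s\Big)^q\,\frac{\mathrm ds}s\ \ge\ \Big(\frac{\rho\,\omega(t)}{2t}\Big)^q\log\frac rt.
\]
If (ii) holds, the choice $\beta=1/q$ shows that the right-hand side is unbounded as $t\to0$. So \eqref{eq:dini} holds for every $q$, and (i) follows from Theorem \ref{thm:dini}(a). If instead $\omega=\omega_\beta$, the bound $e_{\gamma,V}\ge\rho\,\omega_\beta$ directly gives \eqref{eq:dini} with $q=1/\beta$. Then Theorem \ref{thm:dini}(a) applies as soon as $Q_\m<1+1/\beta$.

For the negative statements, fix $\beta\in(0,1]$. Take $H,A,\sigma$ from Lemma \ref{lem:coding}, and apply Proposition \ref{prop:example} with the system (S1). The space $(\R^3,\di)$ is $\omega_\beta$-non-branching. The measure $\m:=\sigma\otimes\sigma\otimes\sigma$ satisfies \eqref{eq:doubling} with $Q=400/\beta$ for cubes, and hence for $\di$-balls. We have $\m(A^3)>0$, and the normalised restriction of $\m$ to $A^3$ does not have the Monge property.

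Finally, if (ii) fails, then $\omega_\beta\gtrsim\omega$ near $0$ for some $\beta>0$, which we may decrease so that $\beta\le1$. The space just constructed is then $\omega$-non-branching, so (i) fails.
\end{proof}

\begin{remark}
For $\beta<1/2$, the same space shows that Theorem \ref{thm:dini} covers new cases. It is not locally-uniformly non-branching, since the conclusion of \cite[Corollary 3.10]{LMS} fails for $\m$. Nevertheless, Theorem \ref{thm:dini} applies to the reference measures $\sigma_\delta^{\otimes3}$ for all $\delta\le1/3$ close enough to $1/3$, including the Lebesgue measure. These measures are pairwise singular by the law of large numbers. On a non-branching space, any two measures satisfying the qualitative non-degeneracy condition of \cite{CH,Kel} are mutually absolutely continuous \cite{Kel}, so that condition holds for at most one of them.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lebesgue}]
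Take a digit system and set $\alpha:=\log D/\log b$. Let $g:[0,1]\to[0,1]$ be the Cantor function of $\mathcal C$, that is, the distribution function of $\sum_ia_ib^{-i}$ with independent digits uniformly distributed in $\{0,\dots,D-1\}$. It is $\alpha$-H\"older and is constant on each component of $[0,1]\setminus\mathcal C$. Define $G(\xi):=(\xi+g(\xi))/2$ on $[0,1]$, and extend it by $G(\xi+1)=G(\xi)+1$. Then $H:=G^{-1}$ is $2$-Lipschitz and satisfies \eqref{eq:H} with $\omega(t)=t^{1/\alpha}$.

The components of $[0,1]\setminus\mathcal C$ have total length $1$, and $G$ halves their lengths. So $A:=G(\mathcal C)\subset[0,1)$ has Lebesgue measure $1/2$. We apply Proposition \ref{prop:example} with $\mu$ the normalised Lebesgue measure on $K=A^n$. Then $\nu$ is the normalised Lebesgue measure on $K'=(K+w_1)\cup(K+w_2)$, and no optimal plan is induced by a map. For a continuous cost and an atomless first marginal, the values of \eqref{eq:M} and \eqref{eq:K} coincide \cite{Pra}. Hence \eqref{eq:M} has no minimiser.

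The system (S1) gives $n=3$ and $1/\alpha=\log_29$. The system (S2) gives $n=2k+2$ and $1/\alpha=1+2/k$, which is at most $\theta$ for large $k$.
\end{proof}

\end{document}
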